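\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}
\numberwithin{equation}{section}

\newcommand{\be}{\boldsymbol{B}}
\newcommand{\inr}{\mathcal{I}}
\newcommand{\onr}{\mathcal{O}}
\newcommand{\aux}{\mathcal{A}}
\newcommand{\wt}{\mathcal{W}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\slow}{\mathit{slow}}
\newcommand{\fast}{\mathit{fast}}
\newcommand{\out}{\mathit{out}}
\newcommand{\prefix}[2]{#1_{\rightarrow #2}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Positive Neural Networks in Noisy Continuous Time Implement Elastic Monotone-Regular Behaviors}
\author{Claude}
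\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}
In discrete time, neural networks without inhibition capture the monotone-regular behaviors.
We determine what remains of this result in continuous time.
Our networks read one input symbol per time unit and receive no clock signal, and we consider behaviors that ignore leading silence.
For sigmoidal rate neurons under small bounded noise, positive networks implement exactly the monotone-regular behaviors that are \emph{elastic}, a decidable closure property.
We also characterize the behaviors implementable with inhibition.
It follows that, unlike in discrete time, some monotone behaviors can be implemented with inhibition but by no positive network, whatever its size and delay.
The same property governs binary neurons that update at Poisson times.
To implement a fixed monotone-regular behavior with bounded error and constant delay on all inputs of length at most $T$, a total update rate of $O(\log T)$ suffices for a positive network if the behavior is elastic.
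Otherwise a rate of $\Omega(T)$ is necessary and, with a suitable initial state, $O(T\log T)$ is sufficient.

\section{Introduction}

\paragraph*{Positive neural networks}

A neural network is positive when its neurons can excite each other but cannot inhibit each other.
\citet{ameloot2015} have determined the expressive power of such networks in discrete time and without noise.
Their networks read strings in which every symbol is a set of active input neurons, and they implement precisely the \emph{monotone-regular} behaviors.
In such a behavior, each output neuron reports that a pattern from some regular language has just occurred, possibly among other activity.

This result says that the only thing lost by omitting inhibition is the obvious one: more input can no longer cause less output.
If a finite threshold network with inhibition happens to have a monotone behavior, and ignores leading silence, then some positive network has the same behavior up to delay.

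The discrete-time model, however, gives every neuron access to a perfect common clock.
\citet{ameloot2015} ask whether their results extend to noise and to continuous time, and what inhibition would add.
Their starting point is a view of the neocortex in which excitation carries the content of a computation and inhibition regulates it \citep{douglas2004}.
In this article we answer these questions for two standard neuron models.

\paragraph*{Expressivity study}

We keep the notion of behavior, and we present each input symbol for one unit of real time.
Nothing marks the boundary between two symbols, so the network has to keep time by itself.
In our first model, neurons are leaky sigmoidal units, and the network must work under all sufficiently small bounded noise.
In our second model, neurons are binary threshold units that update at independent Poisson times.
Throughout, we consider \emph{quiet} behaviors, which give no output on silence and ignore silence at the start of the input.
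Every monotone-regular behavior is quiet.

\paragraph*{Elastic behaviors}

Suppose a block $(S_1,\ldots,S_N)$ of input symbols is played slightly too slowly or too quickly, so that it takes $N+1$ or $N-1$ time units.
If we record which input neurons are active at some moment of each time unit, we obtain
\[
    (S_1,\ S_1\cup S_2,\ \ldots,\ S_{N-1}\cup S_N,\ S_N)
    \quad\text{or}\quad
    (S_1\cup S_2,\ \ldots,\ S_{N-1}\cup S_N).
\]
We call a behavior \emph{elastic} if, for some $N$, no output activation is lost when a block of length $N$ is replaced in one of these two ways.
We prove the following for quiet behaviors.
\begin{itemize}
    \item Positive networks of noisy rate neurons implement exactly the elastic monotone-regular behaviors (Theorems~\ref{theo:upper} and~\ref{theo:lower}).
    This class depends neither on the sigmoid nor on the permitted delay.

    \item With inhibition, such networks implement exactly the regular behaviors that do not depend on the precise length of long repetitions of one symbol (Theorem~\ref{theo:inhibition}).
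    Some of these are monotone but not elastic (Example~\ref{ex:beat}).

    \item For positive networks with Poisson updates, fix a monotone-regular behavior and a delay, and require bounded error on inputs of length at most $T$.
    The necessary number of updates per time unit is $O(\log T)$ if the behavior is elastic.
    Otherwise it is $\Omega(T)$, and $O(T\log T)$ suffices with a suitable initial state (Theorem~\ref{theo:random}).

    \item Elasticity of a monotone-regular behavior can be decided in polynomial time from a deterministic automaton (Theorem~\ref{theo:decide}).
\end{itemize}

\paragraph*{Relevance}

The usual argument for inhibition is that some tasks are not monotone.
Our results give a second reason, which cannot be seen in discrete time.
A noisy network is slightly uncertain about its own speed.
With inhibition, it can detect changes in the input and use them to correct its timing.
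A positive network cannot in general do so, because additional input activity can mask a change, and this activity is not allowed to suppress a response.
For the monotone task of Example~\ref{ex:beat}, which is to check that a beat has stayed in phase with a cue, inhibition turns an impossible task into a possible one in the first model, and it gives an exponential saving in the second.

Moreover, for monotone behaviors, all that inhibition can contribute is already provided by a feedforward detector of input changes that briefly suppresses an otherwise positive network (Remark~\ref{remark:regulatory}).
This gives a precise sense in which inhibition is regulatory and yet indispensable.

\paragraph*{Outline}

Section~\ref{sec:relwork} covers earlier work, and Section~\ref{sec:prelim} defines the behaviors and the networks.
Section~\ref{sec:results} contains the results, and Section~\ref{sec:conclusion} lists open problems.
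Appendix~\ref{app:design} contains the analysis of individual neurons.

\section{Related Work}
\label{sec:relwork}

The closest work is that of \citet{ameloot2015}, which builds on the simulation of nondeterministic automata by \citet{sima1998}.
From these papers we take the idea that an automaton state is activated by a disjunction over its predecessors and a conjunction over input neurons.
Our task is to control the timing errors that accumulate in such a simulation.

In discrete time, analog networks that tolerate bounded noise recognize only regular languages \citep{casey1996,maass1998}, and we reuse the compactness argument behind this fact.
In continuous time, finite-state computations have been embedded into neural networks by, among others, \citet{sima2003}, \citet{rutishauser2009}, and \citet{ashwin2021}.
These constructions use inhibition.

A positive rate network is a cooperative system \citep{smith1995}, or, with inputs, a monotone control system \citep{angeli2003}.
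Under constant input such systems have no attracting periodic orbits \citep{hirsch1985,smith1995}.
This does not determine what they compute on a changing input.
For instance, periodic forcing can produce stable subharmonic responses \citep{takac1992}, and the behavior of Example~\ref{ex:beat} never has to oscillate on constant input.
From this theory we use only the comparison principle.
We are not aware of an earlier characterization of the languages recognized by noisy cooperative systems.

That arbitrarily small clock drift can accumulate into a change of discrete behavior is known for timed automata \citep{puri2000}.
We also borrow three standard devices from circuit design: three-valued analysis of uncertain delays \citep{eichelberger1965}, the hazard-free latch \citep{earle1965}, and the recovery of a clock from the edges of a signal.
The approximation of a population of random units by a differential equation goes back to \citet{kurtz1970}.
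Long transient oscillations in rings of neurons, which we use in Section~\ref{sub:random}, are studied by \citet{horikawa2009}.

\citet{wang2023} explain the need for negative weights by the existence of non-monotone tasks.
For monotone tasks, positive feedforward threshold networks are universal approximators, although they may have to be large \citep{mikulincer2022}.
Monotone properties that have no positive description at all are known in first-order logic \citep{ajtai1987,kuperberg2021}.
Example~\ref{ex:beat} is a separation of this last kind, for recurrent neural networks.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Behaviors}

Let $\inr$ and $\onr$ be finite sets of input and output neurons.
A \emph{symbol} is a subset of $\inr$.
For a string $\alpha=(\alpha_1,\ldots,\alpha_n)$ of symbols, we write $|\alpha|=n$ and $\prefix\alpha i=(\alpha_1,\ldots,\alpha_i)$, and we put $\alpha_j=\emptyset$ for integers $j\notin\{1,\ldots,n\}$.
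Juxtaposition denotes concatenation, so $S^m$ consists of $m$ copies of the symbol $S$.
We write $\alpha\leq\alpha'$ if the two strings have equal length and $\alpha_i\subseteq\alpha'_i$ for all $i$.

A \emph{behavior} $\be$ assigns a subset of $\onr$ to every string, and assigns $\emptyset$ to the empty string.
We say that $\be$ is
\begin{itemize}
    \item \emph{quiet} if $\be(\emptyset\,\alpha)=\be(\alpha)$ for all strings $\alpha$;
    \item \emph{monotone} if $\alpha\leq\alpha'$ implies $\be(\alpha)\subseteq\be(\alpha')$; and,
    \item \emph{regular} if there is a deterministic finite automaton, with start state $q_0$ and a label $\out(q)\subseteq\onr$ on each state $q$, such that $\be(\alpha)=\out(q_0\cdot\alpha)$ for all $\alpha$.
\end{itemize}
Here $q\cdot\alpha$ is the state reached from $q$ by reading $\alpha$.

\subsection{Monotone-regular Behaviors}

The following notions are due to \citet{ameloot2015}.
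A language is \emph{founded} if all its strings begin with a nonempty symbol.
A string $\alpha$ \emph{embeds} $\beta$ if $\emptyset^r\beta\leq\alpha$ for some $r\geq0$.
A behavior $\be$ is \emph{monotone-regular} if every $x\in\onr$ has a founded regular language $\lang(x)$ such that $x\in\be(\alpha)$ exactly when $\alpha$ embeds a string of $\lang(x)$.

\begin{remark}
    \label{remark:three}
    A behavior is monotone-regular if and only if it is quiet, monotone, and regular.
    The three properties follow directly from the definition.
    For the converse, let $\lang(x)$ consist of the strings $\beta$ with $x\in\be(\beta)$ and $\beta_1\neq\emptyset$.
    \qed
\end{remark}

\subsection{Elastic Behaviors}
\label{sub:elastic}

For $\beta=(S_1,\ldots,S_N)$ with $N\geq2$, we define
\begin{align*}
    \slow(\beta)&=(S_1,\ S_1\cup S_2,\ \ldots,\ S_{N-1}\cup S_N,\ S_N),\\
    \fast(\beta)&=(S_1\cup S_2,\ \ldots,\ S_{N-1}\cup S_N).
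\end{align*}
A behavior $\be$ is \emph{$N$-elastic} if for all strings $\gamma,\beta,\delta$ with $|\beta|=N$,
\[
    \be(\gamma\beta\delta)\subseteq\be(\gamma\,\slow(\beta)\,\delta)\cap\be(\gamma\,\fast(\beta)\,\delta).
\]
It is \emph{elastic} if it is $N$-elastic for some $N\geq2$.
A monotone $N$-elastic behavior is also $(N+1)$-elastic, because $\slow(\beta)S\leq\slow(\beta S)$ and $\fast(\beta)S\leq\fast(\beta S)$.

We call $\be$ \emph{saturating} if there is an $M\geq1$ such that $\be(\gamma S^M\delta)=\be(\gamma S^{M+1}\delta)$ for all strings $\gamma,\delta$ and all symbols $S$.

In examples, an input neuron $a$ also stands for the symbol $\{a\}$.

\begin{example}
    A monotone-regular behavior whose languages $\lang(x)$ are finite is elastic.
    Take $N$ larger than the length of all their strings, and note that the last $N-1$ symbols of $\slow(\beta)$ and of $\fast(\beta)$ contain the corresponding symbols of $\beta$.

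    A monotone behavior that is saturating with $M=1$ is $2$-elastic.
    Indeed, for $\beta=(S_1,S_2)$ we have $(S_1,S_1,S_2)\leq\slow(\beta)$ and $\beta\leq\fast(\beta)\fast(\beta)$.
    Such behaviors can count.
    Let $x\in\be(\alpha)$ when repeating some symbols of $\alpha$ yields a string that embeds a string of $g^+(a^+b^+a^+b^+)^*$.
    Then $x\in\be(g(ab)^n)$ exactly when $n$ is even.
    \qed
\end{example}

\subsection{Neural Networks in Continuous Time}

A \emph{network} has pairwise disjoint finite sets $\inr$, $\onr$, and $\aux$ of input, output, and auxiliary neurons, and a real weight $\wt(z,y)$ for all $z\in\inr\cup\aux$ and $y\in\onr\cup\aux$.
Each $y\in\onr\cup\aux$ also has a threshold $\theta_y\in\real$, a time constant $\tau_y>0$, and an initial activity $v_y(0)\in\{0,1\}$.
The network is \emph{positive} if no weight is negative, and it \emph{starts silent} if all initial activities are $0$.

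\subsubsection{Operational Semantics}

An input string $\alpha$ determines the activities of the input neurons: for $a\in\inr$ and $t\in[j-1,j)$, we put $v_a(t)=1$ if $a\in\alpha_j$ and $v_a(t)=0$ otherwise.
The \emph{drive} of a neuron $y\in\onr\cup\aux$ is
\[
    h_y(t)=\sum_{z\in\inr\cup\aux}\wt(z,y)\,v_z(t)-\theta_y.
\]

\paragraph*{Rate semantics}
We fix any nondecreasing Lipschitz function $\sigma:\real\to[0,1]$ with limit $0$ at $-\infty$ and limit $1$ at $+\infty$.
An \emph{$\eps$-trajectory} is an absolutely continuous solution of
\begin{equation}
    \label{eq:rate}
    \tau_y\,\dot v_y(t)=-v_y(t)+\sigma(h_y(t))+\xi_y(t)\qquad(y\in\onr\cup\aux),
\end{equation}
where the \emph{noise} functions $\xi_y$ are measurable and satisfy $|\xi_y|\leq\eps$.
Without noise, all activities stay in $[0,1]$, and therefore $|\tau_y\dot v_y|\leq1$.

\paragraph*{Poisson semantics}
Each $y\in\onr\cup\aux$ is \emph{updated} at the times of an independent Poisson process of rate $1/\tau_y$.
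An update sets $v_y$ to $1$ if $h_y\geq0$, and to $0$ otherwise.
Between updates, $v_y$ is constant.
The \emph{cost} of the network is its total update rate $\Lambda=\sum_y1/\tau_y$.
For neurons of a fixed speed, the cost is proportional to the number of neurons.

\subsubsection{Design Choices}

We impose no bounds on weights or time constants, which strengthens the impossibility results.
The network may also choose the noise level that it tolerates, as long as this level is positive and independent of the input.
Our neurons have no reset after a spike and no adaptation.
These mechanisms are forms of negative feedback, and our results do not cover them.

\subsection{Implementing Behaviors, with Delay}

Let $\be$ be a behavior and let $k\geq0$ be an integer, the \emph{delay}.
On an input $\alpha$ of length $n\geq1$, the \emph{correct value} of $x\in\onr$ is $1$ if $n>k$ and $x\in\be(\prefix\alpha{n-k})$, and it is $0$ otherwise.

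A network \emph{robustly implements} $\be$ with delay $k$ if there is an $\eps>0$ such that, for all nonempty $\alpha$, all $\eps$-trajectories on $\alpha$, and all $x\in\onr$, the activity $v_x(|\alpha|)$ is within $1/3$ of the correct value.

A network \emph{implements $\be$ up to time $T$} with delay $k$ if, under the Poisson semantics, for all $\alpha$ with $1\leq|\alpha|\leq T$ and all $x\in\onr$, the activity $v_x(|\alpha|)$ equals the correct value with probability at least $2/3$.

\section{Expressivity Results}
\label{sec:results}

We first treat the rate semantics.
Sections~\ref{sub:upper} and~\ref{sub:lower} give matching upper and lower bounds on the expressivity of positive networks, and Section~\ref{sub:separation} compares them with networks that have inhibition.
Section~\ref{sub:random} treats the Poisson semantics, and Section~\ref{sub:decide} shows how to test elasticity.

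\subsection{Upper Bound}
\label{sub:upper}

\begin{theorem}
    \label{theo:upper}
    Suppose a network robustly implements a behavior $\be$ with some delay.
    Then $\be$ is regular and saturating.
    If the network is positive, then $\be$ is also monotone and elastic.
    In particular, a quiet behavior that is robustly implemented by a positive network is monotone-regular and elastic.
\end{theorem}
\begin{proof}
    The intuition is that a trajectory played at a slightly different speed is again a noisy trajectory.
    Its input is no longer aligned with the time units, but for a positive network we may round this input upward.
    Let $k$ be the delay and let $\eps$ be the tolerated noise level.

    \paragraph*{Regularity}
    Let $s(\alpha)\in[0,1]^{\onr\cup\aux}$ be the noise-free state at time $|\alpha|$ on input $\alpha$.
    Suppose $\|s(\alpha)-s(\alpha')\|_\infty\leq\rho$, and let $\gamma$ be a nonempty string.
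    Let $v$ be the noise-free solution on $\gamma\emptyset^k$ that starts from $s(\alpha)$.
    The function
    \[
        w(t)=v(t)+\max(1-t,0)\,\bigl(s(\alpha')-s(\alpha)\bigr)
    \]
    starts from $s(\alpha')$, equals $v$ from time $1$ on, and solves~\eqref{eq:rate} with noise at most $C\rho$, where $C$ depends only on the network.
    For $\rho=\eps/C$ we obtain $\be(\alpha\gamma)=\be(\alpha'\gamma)$.
    Finitely many sets of diameter $\rho$ cover the cube, so $\be$ is regular by the Myhill--Nerode theorem.

    \paragraph*{Changing the speed}
    Fix an integer $N\geq1+1/\eps$.
    Let $|\beta|=N$, let $\beta'$ be $\slow(\beta)$ or $\fast(\beta)$, and put
    \[
        \alpha=\gamma\beta\delta\emptyset^k,\qquad\alpha'=\gamma\beta'\delta\emptyset^k.
    \]
    Let $u$ and $u'$ be the vectors of input activities for $\alpha$ and $\alpha'$.
    Let $\varphi:[0,|\alpha'|]\to[0,|\alpha|]$ be the increasing piecewise linear bijection that has slope $N/|\beta'|$ while $\beta'$ is presented, and slope $1$ elsewhere.
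    It maps the $j$th time unit of $\slow(\beta)$ into units $j-1$ and $j$ of $\beta$ (as far as these exist), and the $j$th unit of $\fast(\beta)$ into units $j$ and $j+1$.
    Hence
    \begin{equation}
        \label{eq:warp}
        u(\varphi(t))\leq u'(t)\quad\text{for all }t.
    \end{equation}
    Let $v$ be the noise-free trajectory on $\alpha$.
    By the chain rule, $w=v\circ\varphi$ solves~\eqref{eq:rate} for the input $u\circ\varphi$ and the noise
    \[
        \xi_y(t)=(\dot\varphi(t)-1)\,\tau_y\dot v_y(\varphi(t)).
    \]
    We have $|\xi_y|\leq1/(N-1)\leq\eps$, and $w(|\alpha'|)=v(|\alpha|)$.

    If $\beta=S^N$ and $\beta'=S^{N+1}$, then~\eqref{eq:warp} is an equality, so $w$ is an $\eps$-trajectory on $\alpha'$.
    Thus $\be$ is saturating.

    \paragraph*{Positive networks}
    We recall the comparison principle.
    Let $w$ and $w'$ solve~\eqref{eq:rate} for a positive network, with the same initial state and the same noise, and let the input of $w$ be at most that of $w'$ at all times.
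    Because $\sigma$ is nondecreasing and Lipschitz, the function $D=\sum_y\max(w_y-w'_y,0)$ satisfies $\dot D\leq C'D$ almost everywhere, for a constant $C'$.
    Since $D(0)=0$, we get $w\leq w'$.

    Applied without noise, this shows that $\be$ is monotone.
    Now take $w=v\circ\varphi$ as above, and let $w'$ be the trajectory on $\alpha'$ with the same noise $\xi$.
    If $x\in\be(\gamma\beta\delta)$, then~\eqref{eq:warp} gives
    \[
        w'_x(|\alpha'|)\geq w_x(|\alpha'|)=v_x(|\alpha|)\geq2/3.
    \]
    As $w'$ is an $\eps$-trajectory, we must have $x\in\be(\gamma\beta'\delta)$.
    So $\be$ is $N$-elastic.
    The last statement of the theorem follows from Remark~\ref{remark:three}.
\end{proof}

\begin{remark}
    The form of~\eqref{eq:rate} is not essential.
    The proof applies to any finite-dimensional system $\dot v=F(v,u)+\xi$ in which $F$ is Lipschitz, each $F_y$ is nondecreasing in all arguments other than $v_y$, and the noise-free trajectories stay in a bounded set.
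    \qed
\end{remark}

\subsection{Lower Bound}
\label{sub:lower}

We now show that elasticity is the only new obstacle.
We describe our constructions in an intermediate model in which all delays are slightly uncertain.

\subsubsection{Delay Circuits}

A \emph{delay circuit} has a \emph{tolerance} $\eta\in(0,1]$ and a finite set of \emph{wires}, including input and output wires.
A \emph{tap} is an expression $z[d]$, where $z$ is a non-output wire and $d>\eta$ is a real number.
Each non-input wire has a \emph{rule}, which is a disjunction of \emph{terms}.
A term is a conjunction of taps and negated taps, with at least one unnegated tap.
The circuit is \emph{positive} if no tap is negated.

At each time, a wire has one of the values $0$, $1$, and ``unknown''.
The tap $z[d]$ has value $b\in\{0,1\}$ at time $t$ if $z$ has value $b$ throughout the \emph{window} $[t-d-\eta,\,t-d+\eta]$; otherwise it is unknown.
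Negation exchanges $0$ and $1$.
A term is $1$ if all its literals are $1$, and it is $0$ if some literal is $0$.
A rule is $1$ if some term is $1$, and it is $0$ if all terms are $0$.

Each input wire is given a piecewise constant activity with values in $[0,1]$ that vanishes at negative times.
The value of the wire is this activity when it is $0$ or $1$, and unknown otherwise.
A \emph{run up to time $t$} assigns values on $(-\infty,t]$ to the other wires, such that each wire is $0$ at negative times and agrees with its rule whenever that rule is $0$ or $1$.
The input \emph{forces} $x(t)=b$ if this equality holds in all runs up to time $t$.

\begin{lemma}
    \label{lem:circuit}
    For every delay circuit there are networks as follows, whose input and output neurons are the input and output wires.
    They start silent, and they are positive if the circuit is positive.
    \begin{itemize}
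        \item[(i)] There are a network and an $\eps>0$ such that, whenever an input forces $x(t)=b$ for an output $x$, all $\eps$-trajectories satisfy $|v_x(t)-b|\leq1/3$.
        \item[(ii)] For each $T\geq2$ there is a network of cost $O(\log T)$ such that, whenever an input forces $x(t)=b$ for an output $x$ and $t\leq T$, the Poisson semantics gives $v_x(t)=b$ with probability at least $3/4$.
    \end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:design}.

\subsubsection{Lower Bound Result}

\begin{theorem}
    \label{theo:lower}
    Every elastic monotone-regular behavior is robustly implemented, with zero delay, by a positive network that starts silent.
\end{theorem}
\begin{proof}
    We simulate a nondeterministic automaton by pulses that take about one time unit per transition.
    To keep the pulses alive, we let them widen a little at each step.
    A pulse can then drift from one alignment with the input to the next.
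    We therefore test each symbol twice, half a time unit apart, so that a drifting pulse must satisfy both alignments for many consecutive steps.
    Elasticity says that such a change of alignment is harmless.

    \paragraph*{Delay circuit}
    Let $\be$ be monotone-regular, and let $0<\eta<1/12$.
    We treat each $x\in\onr$ separately.
    Take a nondeterministic automaton for $\lang(x)$.
    By adding a fresh start state, and because $\lang(x)$ is founded, we may assume that the start state has no incoming transitions and no outgoing transition on $\emptyset$.
    There is a wire $y_q$ for every other state $q$.
    For a transition $e=(p,S,q)$, let
    \[
        E_e=\bigl(y_p[1-\eta]\vee y_p[1+\eta]\bigr)\wedge\bigwedge_{a\in S}\bigl(a[1/4]\wedge a[3/4]\bigr),
    \]
    where the first factor is omitted if $p$ is the start state.
    This formula expands into one or two terms.
    The rule of $y_q$ is the disjunction of $E_e$ over the transitions into $q$.
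    The rule of $x$ is the disjunction of $E_e$ over the transitions into accepting states.

    For later use, we allow one further literal, called the \emph{guard}, to be added to all these terms.
    We require that the guard is $1$ at all times of the run that are within $2\eta$ of a positive integer.
    The present proof needs no guard.

    \begin{claim}
        \label{claim:chain}
        Let $|\alpha|=n\geq1$, and consider a run on $\alpha$ up to time $n$.
        \begin{itemize}
            \item[(i)] If $x\in\be(\alpha)$, then $x(n)=1$.
            \item[(ii)] If $x(n)\neq0$, then there are a string $\beta=(S_1,\ldots,S_m)\in\lang(x)$ and times $0\leq t_1<\cdots<t_m=n$, at which the guard is not $0$, such that
            \begin{align}
                &|t_{i+1}-t_i-1|\leq2\eta&&\text{for all }i<m,\label{eq:step}\\
                &S_i\subseteq\alpha_j&&\text{for all $i$ and all integers $j$ with }|t_i-j|\leq2/3.\label{eq:match}
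            \end{align}
        \end{itemize}
    \end{claim}

    \paragraph*{Direction 1}
    For (i), let $\alpha$ embed a string that is accepted through the transitions $e_1,\ldots,e_m$.
    We show by induction on $i$ that $E_{e_i}$ is $1$ at all times $t\leq n$ within $2\eta$ of $j=n-m+i$.
    Since $3\eta<1/4$, the windows of the input taps lie in $[j-1,j)$, so these taps are $1$.
    If $i>1$ and $e_i$ leaves state $p$, then $y_p$ is $1$ on $[j-1-2\eta,\,j-1+2\eta]$ by induction.
    This interval contains the window of $y_p[1-\eta]$ if $t\leq j$, and the window of $y_p[1+\eta]$ if $t\geq j$.
    This completes the induction, and $i=m$ gives $x(n)=1$.

    \paragraph*{Direction 2}
    For (ii), some transition $e=(p,S,q)$ into an accepting state has $E_e\neq0$ at time $t=n$.
    Unless $p$ is the start state, $y_p(t')\neq0$ for some $t'$ with $|t-t'-1|\leq2\eta$.
    Then $t'\geq0$, and the formula of some transition into $p$ is not $0$ at time $t'$.
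    We repeat this argument.
    Time decreases by at least $1-2\eta$ in each step, so we arrive at the start state.
    This gives $\beta$ and the times $t_i$, with~\eqref{eq:step}.

    At time $t_i$, the interval $[j-1,j)$ contains the window of $a[1/4]$ if $t_i\in[j-2/3,\,j]$, and the window of $a[3/4]$ if $t_i\in[j,\,j+2/3]$.
    For $a\in S_i$ neither tap is $0$, which proves~\eqref{eq:match} and the claim.

    \paragraph*{Removing the drift}
    Now let $\be$ be $N$-elastic, and choose $\eta=1/(7N)$.
    We show that the conclusion of Claim~\ref{claim:chain}(ii) implies $x\in\be(\alpha)$.
    Then every input string forces the correct value of $x$, and Lemma~\ref{lem:circuit}(i) yields the theorem.

    Define the \emph{offsets} $o_i=t_i-i$.
    Consecutive offsets differ by at most $2\eta$.
    We say that an integer $r$ \emph{fits} at index $i$ if $|o_i-r|\leq2/3$; in that case $S_i\subseteq\alpha_{i+r}$ by~\eqref{eq:match}.
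    We call $(i,r)$ an \emph{anchor} if
    \[
        |o_i-r|\leq1/3
        \quad\text{and}\quad
        x\in\be\bigl((S_1,\ldots,S_i,\alpha_{i+r+1},\ldots,\alpha_n)\bigr).
    \]
    The first condition ensures $0\leq i+r\leq n$.
    The pair $(m,n-m)$ is an anchor because $\beta\in\lang(x)$.
    Let $(i,r)$ be an anchor with the smallest index $i\geq1$.

    Towards a contradiction, suppose that $r$ does not fit at some index below $i$, and let $l$ be the largest such index.
    Then $2/3<|o_l-r|\leq2/3+2\eta$, so $|o_l-r'|<1/3$ for $r'=r-1$ or for $r'=r+1$.
    Also $|o_l-o_i|>1/3$, so $i-l>1/(6\eta)>N$.
    Since $2\eta N<1/3$, both $r$ and $r'$ fit at the indices $l+1,\ldots,l+N$.
    Consider the strings
    \[
        \pi=(S_{l+1},\ldots,S_{l+N})
        \quad\text{and}\quad
        \pi'=(\alpha_{l+r'+1},\ldots,\alpha_{l+N+r}).
    \]
    \begin{itemize}
        \item If $r'=r-1$, then $|\pi'|=N+1$. The symbol $\pi'_j$ contains $S_{l+j}$ for $j\leq N$, and it contains $S_{l+j-1}$ for $j\geq2$. So $\slow(\pi)\leq\pi'$.
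        \item If $r'=r+1$, then $|\pi'|=N-1$. The symbol $\pi'_j$ contains $S_{l+j}$ and $S_{l+j+1}$. So $\fast(\pi)\leq\pi'$.
    \end{itemize}
    In the string of the anchor $(i,r)$, we replace $\pi$ by $\pi'$, and we replace $S_j$ by $\alpha_{j+r}$ for $l+N<j\leq i$.
    By elasticity and monotonicity, $x$ remains in the output.
    The new string is $(S_1,\ldots,S_l,\alpha_{l+r'+1},\ldots,\alpha_n)$.
    So $(l,r')$ is an anchor, contrary to the choice of $i$.

    Hence $S_j\subseteq\alpha_{j+r}$ for all $j\leq i$, and $r\geq0$ because $S_1\neq\emptyset$.
    So $\alpha$ embeds the string of the anchor $(i,r)$.
    Since $\be$ is quiet and monotone, $x\in\be(\alpha)$.
\end{proof}

\subsection{Separation}
\label{sub:separation}

Part of the loss in Theorem~\ref{theo:upper} is due to noise alone.
For example, no network can robustly tell whether a long silence had even length.
To isolate the loss that is due to positivity, we determine what can be done with inhibition.

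\begin{theorem}
    \label{theo:inhibition}
    A quiet behavior is robustly implemented, with some delay, by a network with arbitrary weights if and only if it is regular and saturating.
    In that case zero delay is possible, and the behavior is also implemented up to time $T$, with zero delay, at cost $O(\log T)$.
\end{theorem}
\begin{proof}
    Necessity is part of Theorem~\ref{theo:upper}.
    For the other statements, by Lemma~\ref{lem:circuit}, it suffices to give a delay circuit in which the correct outputs are forced.

    Let $\be$ be quiet, regular, and saturating with constant $M$.
    Take its minimal automaton, so that $q_0\cdot\emptyset=q_0$, and let $q_j=q_0\cdot\prefix\alpha j$ for the input $\alpha$.
    We call $j$ \emph{fresh} if the symbols $\alpha_{j-M},\ldots,\alpha_j$ are not all equal.
    If $j$ is not fresh, then $q_j=q_{j-1}$.
    So we need a clock only for a bounded time after each change of the input.
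    We take $\eta=0.01$.

    \paragraph*{Clock}
    The wire $c$ has the rule
    \[
        \bigvee_{a\in\inr}\ \bigvee_{i=0}^{M-1}
        \bigl(a[i+0.3]\wedge\neg a[i+0.5]\bigr)\vee\bigl(\neg a[i+0.3]\wedge a[i+0.5]\bigr).
    \]
    At time $j-1+s$ with $s\in[0.32,0.48]$, the two taps read $\alpha_{j-i}$ and $\alpha_{j-i-1}$.
    So $c=1$ at these times if $j$ is fresh.
    For $s\in(0.52,1.28)$ both taps read $\alpha_{j-i}$, so $c=0$.
    If $j$ is not fresh, then $c=0$ also for $s\in[0.28,0.52]$.

    \paragraph*{State}
    For each $q\neq q_0$ there are wires $y_q$ and $z_q$.
    A state $p$ is \emph{encoded} when $y_q=1$ for $q=p$ and $y_q=0$ for all other $q$.
    The rule of $z_q$ has one term for each pair $(p,S)$ with $p\cdot S=q$.
    This term tests that the taps $y_{q'}[0.5]$ encode $p$, and that the taps $a[0.1]$ show exactly $S$.
    It has an unnegated tap, because $q_0\cdot\emptyset=q_0$.
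    With $d=0.02$, the rule of $y_q$ is the latch
    \[
        \bigl(c[d]\wedge z_q[d]\bigr)\vee\bigl(\neg c[d]\wedge y_q[d]\bigr)\vee\bigl(z_q[d]\wedge y_q[d]\bigr).
    \]
    This rule has value $b\in\{0,1\}$ in each of three cases:
    (A) $c[d]=1$ and $z_q[d]=b$;
    (B) $z_q[d]=y_q[d]=b$;
    (C) $c[d]=0$ and $y_q[d]=b$.
    The rule of $x\in\onr$ is the disjunction of $y_q[0.1]$ over the states $q$ with $x\in\out(q)$; recall that $\out(q_0)=\emptyset$.

    \paragraph*{Correctness}
    We show that $q_j$ is encoded at all times of the run in $[j-0.6,\,j+0.28]$, which forces the correct outputs at time $j$.
    The window of a tap with delay $d$ is $[t-0.03,\,t-0.01]$, so cases (B) and (C) carry a value forward in steps of $0.01$.
    For $j=0$, case (C) applies.

    For $j\geq1$, we measure time from $j-1$, so that $q_{j-1}$ is encoded on $[-0.6,0.28]$.
    If $j$ is not fresh, case (C) keeps $q_{j-1}=q_j$ encoded until time $1.28$.
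    If $j$ is fresh, then on $[0.11,0.77]$ each $z_q$ has the value that $y_q$ should have for $q_j$.
    So $q_j$ is encoded on $[0.35,0.49]$ by (A), then until $0.78$ by (B), and then until $1.28$ by (C).
\end{proof}

The following behavior is monotone and can be robustly implemented, but only with inhibition.

\begin{example}
    \label{ex:beat}
    Let $\inr=\{g,a\}$ and $\onr=\{x\}$, and let $\be$ be the monotone-regular behavior with
    \[
        \lang(x)=g\,(\emptyset\,\emptyset\,a)^*\ \cup\ aaa\,\emptyset^*.
    \]
    The first pattern asks that, since a cue $g$, there has been a beat $a$ in every third time unit, up to and including the present one.
    The second pattern accepts forever once $a$ has been active three times in a row.

    The behavior is saturating with $M=3$.
    If $a\in S$, then both $\gamma S^3\delta$ and $\gamma S^4\delta$ embed the second pattern.
    If $a\notin S$, then they agree on the second pattern.
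    They also agree on the first, since its strings have three consecutive symbols without $a$ only at their very beginning, so that an occurrence must lie in the common suffix $S^3\delta$.

    The behavior is not $N$-elastic for any $N$.
    Write $g(\emptyset\,\emptyset\,a)^N=\gamma\beta$ with $|\beta|=N$, so that $x\in\be(\gamma\beta)$.
    The string $\gamma\,\slow(\beta)$ has length $3N+2$ and contains $g$ only in its first symbol, so it does not embed the first pattern.
    It has no $a$ at positions divisible by $3$, so it does not embed the second pattern.

    By Theorem~\ref{theo:inhibition}, a network with inhibition robustly implements $\be$.
    By Theorem~\ref{theo:upper}, no positive network does so, with any delay.
    \qed
\end{example}

\begin{remark}
    \label{remark:regulatory}
    If $\be$ is monotone-regular and saturating, then inhibition is needed only for timing.
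    Take the positive circuit of Theorem~\ref{theo:lower} with $\eta=0.01$, add the wire $c$ from the last proof, and use $\neg c[0.1]$ as the guard.
    The rule of $c$ reads only the input, and depends only on $\inr$ and $M$.
    The guard is $1$ within $2\eta$ of the integers, and it is $0$ within $2\eta$ of $j-1/2$ when $j$ is fresh.

    To see that this circuit is correct, take $\beta$ and $t_i$ from Claim~\ref{claim:chain}(ii), and let $j_i=\lfloor t_i+1/2\rfloor$.
    We show by induction on $i$ that
    \[
        \be(\prefix\beta i\,\delta)\subseteq\be(\prefix\alpha{j_i}\,\delta)\quad\text{for all strings }\delta.
    \]
    For $i=1$ this follows from $\emptyset\neq S_1\subseteq\alpha_{j_1}$.
    For the step, we note that the minimal automaton is in the same state after $j_i$ and after $j_{i+1}-1$ symbols of $\alpha$.
    Indeed, if these numbers differ, then by~\eqref{eq:step} they are $j-1$ and $j$ in some order, with $|t_i-(j-1/2)|\leq2\eta$.
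    As the guard is not $0$ at $t_i$, this $j$ is not fresh.
    The step now follows from $S_{i+1}\subseteq\alpha_{j_{i+1}}$.
    For $i=m$ we obtain $x\in\be(\alpha)$.
    \qed
\end{remark}

\subsection{On Random Updates}
\label{sub:random}

The noise in the proof of Theorem~\ref{theo:upper} changes the speed of all neurons together, and one might suspect that independent random fluctuations are less harmful.
But elasticity is also the dividing line under the Poisson semantics.

\begin{theorem}
    \label{theo:random}
    Let $\be$ be a monotone-regular behavior and let $T\geq2$ be an integer.
    The constants below depend only on $\be$.
    \begin{itemize}
        \item[(i)] If $\be$ is elastic, then a positive network of cost $O(\log T)$ that starts silent implements $\be$ up to time $T$ with zero delay.
        \item[(ii)] If $\be$ is not elastic, then every positive network that implements $\be$ up to time $T$ with delay $k$ has cost at least $\frac29(T-k)-O(1)$, whatever its initial state.
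        \item[(iii)] In either case, a positive network of cost $O(T\log T)$ with a suitable initial state implements $\be$ up to time $T$ with zero delay.
    \end{itemize}
\end{theorem}
\begin{proof}
    Part (i) follows by applying Lemma~\ref{lem:circuit}(ii) to the circuit of Theorem~\ref{theo:lower}.

    \paragraph*{Part (ii)}
    Let $\be$ have a deterministic automaton with $s$ states, and put $N=T-k-s-s^2$.
    We may assume $N\geq2$.
    There are an output $x$, strings $\gamma,\beta,\delta$ with $|\beta|=N$, and a string $\beta'\in\{\slow(\beta),\fast(\beta)\}$, such that $x\in\be(\gamma\beta\delta)\setminus\be(\gamma\beta'\delta)$.
    By removing loops in the automaton, and in its product with itself, we may assume $|\gamma|<s$ and $|\delta|<s^2$.
    Define $\alpha$, $\alpha'$, and $\varphi$ as in the proof of Theorem~\ref{theo:upper}.
    Both strings have length at most $T$.

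    Draw the update times for an execution on $\alpha$.
    Apply $\varphi^{-1}$ to them, and use the resulting times for an execution on $\alpha'$.
    By~\eqref{eq:warp}, positivity, and induction over the updates, the second execution ends in a state at least as large as the first.
    So with these distorted update times, $x$ is active at the end of $\alpha'$ with probability at least $2/3$.
    With the true update times, this probability is at most $1/3$.
    The two distributions of update times therefore have total variation distance at least $1/3$.

    These distributions differ only while $\beta'$ is presented.
    There, the total number of updates is Poisson with mean $\Lambda N$ in one case and $\Lambda(N\pm1)$ in the other.
    Given that number, the two distributions agree.
    Let $\mu\geq\Lambda(N-1)$ be the smaller mean.
    The relative entropy of the Poisson law with mean $\mu+\Lambda$ with respect to that with mean $\mu$ is
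    \[
        (\mu+\Lambda)\ln(1+\Lambda/\mu)-\Lambda\ \leq\ \Lambda^2/\mu\ \leq\ \Lambda/(N-1).
    \]
    Pinsker's inequality now gives $2\cdot(1/3)^2\leq\Lambda/(N-1)$, as desired.

    \paragraph*{Part (iii)}
    We build a positive clock that lasts for $T$ periods.
    Take a ring of groups $P_0,\ldots,P_{R-1}$ with $K$ neurons each, where $R$ is even and $K$ is odd.
    Every neuron computes the majority of the preceding group.
    Initially the groups $P_0,\ldots,P_{R/2-1}$ are inactive and the others are active.
    All time constants equal
    \[
        \tau=\frac1{RH},\qquad\text{where }H=\sum_{i=(K+1)/2}^{K}\frac1i\in[1/2,1].
    \]

    We say that a \emph{front enters} a group when the majority of the preceding group changes.
    At time $0$, a rising front enters $P_0$ and a falling front enters $P_{R/2}$.
    We may generate the process by drawing a fresh exponential waiting time, of mean $\tau$, whenever a neuron comes to disagree with its drive.
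    As long as fronts enter only unanimous groups, each entry draws $K$ such times.
    The front moves on after their median, and the group is unanimous again after their maximum.
    The median has mean $\tau H=1/R$ and variance
    \[
        \tau^2\sum_{i=(K+1)/2}^{K}\frac1{i^2}\ \leq\ \frac{2\tau^2}K\ \leq\ \frac8{R^2K}.
    \]

    Draw these waiting times in advance for $R(T+2)$ steps of each front.
    Call them \emph{good} if all of them are at most $1/32$ and if, for each front and each $r$, the sum of the first $r$ medians is within $1/32$ of $r/R$.
    By the union bound and Kolmogorov's maximal inequality, they fail to be good with probability at most
    \[
        2RK(T+2)\,e^{-R/64}+2\cdot32^2\cdot\frac{8(T+2)}{RK}.
    \]
    This is at most $1/10$ for suitable $R=O(\log T)$ and $K$ with $RK=O(T)$.
    The cost of the ring is then $RK/\tau\leq R^2K=O(T\log T)$.

    For good waiting times, the two fronts enter each group alternately, at least $7/16$ apart.
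    By induction, they indeed enter only unanimous groups.
    Let $c(t)$ be the fraction of active neurons in $P_0$.
    For $j=0,\ldots,T$ we have $c=1$ on $[j+1/16,\,j+15/32]$ and $c=0$ on $[j+9/16,\,j+31/32]$.

    Now take the circuit of Theorem~\ref{theo:lower} with $\eta=1/20$, with $c$ as an additional input, and with $c[3/4]$ as the guard.
    Up to time $T$, the guard is $1$ within $2\eta$ of the positive integers, and it is $0$ within $1/8$ of the points $j+1/2$.
    In Claim~\ref{claim:chain}(ii), the offsets $t_i-i$ therefore cannot pass any such point, since they move in steps of at most $1/10$.
    So they all lie within $1/2$ of $n-m$, and $\alpha$ embeds $\beta$ by~\eqref{eq:match}.
    Hence the correct outputs are forced.

    We apply Lemma~\ref{lem:circuit}(ii), and divide each weight from $c$ equally over the neurons of $P_0$.
    The ring receives no connections from the rest of the network, so we may condition on its evolution.
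    Each output is correct with probability at least $\frac9{10}\cdot\frac34>\frac23$.
\end{proof}

For the behavior of Example~\ref{ex:beat}, the cost is thus $O(\log T)$ with inhibition and $\Omega(T)$ without it.

\subsection{On Deciding Elasticity}
\label{sub:decide}

\begin{theorem}
    \label{theo:decide}
    Given the transition table and labels of a deterministic automaton for a monotone-regular behavior, it can be decided in polynomial time whether the behavior is elastic.
\end{theorem}
\begin{proof}
    We may assume that all states are reachable.
    Consider the graph whose vertices are the triples $(p,p',S)$ of two states and a symbol, with an edge
    \[
        (p,p',S)\to\bigl(p\cdot S',\ p'\cdot(S\cup S'),\ S'\bigr)
    \]
    for every symbol $S'$.
    Call a pair $(p,p')$ \emph{bad} if $\out(p\cdot\delta)\not\subseteq\out(p'\cdot\delta)$ for some string $\delta$.
    The bad pairs are found by reachability in the product automaton.

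    A path with $N$ vertices reads a block of $N$ symbols in its first component, and the unions of consecutive symbols in its second.
    So $N$-elasticity fails for $\fast$ exactly when such a path leads from a vertex $(q\cdot S,\,q,\,S)$ to a vertex $(p,p',S')$ with $(p,p')$ bad.
    It fails for $\slow$ exactly when such a path leads from a vertex $(q\cdot S,\,q\cdot S,\,S)$ to a vertex $(p,p',S')$ with $(p,\,p'\cdot S')$ bad.
    By Section~\ref{sub:elastic}, the behavior is not elastic if and only if there are arbitrarily long paths of one of these two kinds.
    This holds if and only if some such path meets a cycle, which can be tested in polynomial time.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

Among quiet behaviors, positive networks of noisy rate neurons implement exactly the elastic monotone-regular ones.
The same condition separates logarithmic from nearly linear cost under Poisson updates.
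In both models, inhibition helps even when the task is monotone, because it lets a network resynchronize with its input.
Some questions remain.

\paragraph*{Spiking neurons}
A reset after each spike breaks the comparison principle.
It would be interesting to know whether excitatory integrate-and-fire networks can use this to implement all saturating monotone-regular behaviors.

\paragraph*{Exact cost}
Parts (ii) and (iii) of Theorem~\ref{theo:random} differ by a factor $\log T$, and the clock in part (iii) needs an active initial state.
We do not know the optimal cost of non-elastic behaviors for networks that start silent.

\paragraph*{Network size}
We have not tried to keep the networks of Theorem~\ref{theo:lower} small.
One could ask how the number of neurons must grow with the smallest $N$ for which a behavior is $N$-elastic.

\appendix

\section{Design of the Networks (Lemma~\ref{lem:circuit})}
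\label{app:design}

We first build one network and analyze it under an approximate dynamics.
We then show that both semantics can be made to follow this dynamics.

\paragraph*{Neurons}
Let $D\geq1$ bound the delays of the circuit.
Let $m\geq2$ bound the number of literals in a term and the number of terms in a rule.
Put
\[
    \kappa=\min\Bigl(\frac1{6m},\frac\eta{36D}\Bigr),\qquad
    \ell=\frac\eta6,\qquad
    \tau=\frac{\ell}{\ln(1/\kappa)}.
\]
All neurons have time constant $\tau$ and initial activity $0$.
Each wire is a neuron.
A \emph{relay} of a neuron $z$ is a neuron with drive $v_z-1/2$.
\begin{itemize}
    \item A tap $z[d]$ is represented by the last neuron in a chain of $1+\lfloor d/(\tau\ln2)\rfloor$ relays that starts from $z$.
    \item A term with $r$ literals is represented by a neuron whose drive is the sum of these literals minus $(r-1/2)$. A tap with activity $v$ contributes $v$ if it is unnegated, and $1-v$ if it is negated.
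    \item The drive of a non-input wire is the sum of the activities of its terms minus $1/2$.
\end{itemize}
Only negated taps cause negative weights.
All thresholds are at least $1/2$, because every term has an unnegated tap.

\paragraph*{Approximate dynamics}
We call the activities \emph{accurate} up to time $t^*$ if, for every non-input neuron $y$, there is a measurable function $f_y$ with values in $[0,1]$ such that, for all $t\leq t^*$,
\begin{gather*}
    f_y(t)=1\ \text{ if }h_y(t)\geq\kappa,\qquad f_y(t)=0\ \text{ if }h_y(t)\leq-\kappa,\\
    \Bigl|v_y(t)-\frac1\tau\int_{-\infty}^te^{-(t-s)/\tau}f_y(s)\,ds\Bigr|\leq\kappa.
\end{gather*}
At negative times we take $v_y=f_y=0$, which satisfies these conditions.
Accurate activities lie in $[-\kappa,1+\kappa]$.
We say that a non-input neuron \emph{has value} $b\in\{0,1\}$ when its activity is within $2\kappa$ of $b$; otherwise its value is unknown.

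\begin{claim}
    \label{claim:relay}
    Suppose the activities are accurate, and $f_y=b\in\{0,1\}$ on an interval $[s_0,s_1]$ of length at least $\ell$.
    Then, within the period of accuracy,
    \begin{itemize}
        \item[(i)] $y$ has value $b$ on $[s_0+\ell,\,s_1]$; and,
        \item[(ii)] a relay $y'$ of $y$ has $f_{y'}=b$ on $[s_0+\tau(\ln2+6\kappa),\ s_1+\tau(\ln2-6\kappa)]$.
    \end{itemize}
\end{claim}
\begin{proof}
    We treat $b=1$; for $b=0$, consider $1-v_y$ and $1-f_y$.
    For $t\in[s_0,s_1]$ we have $v_y(t)\geq1-e^{-(t-s_0)/\tau}-\kappa$.
    Since $e^{-\ell/\tau}=\kappa$, this gives (i).
    It also gives $v_y(t)\geq1/2+\kappa$ once $t-s_0\geq\tau(\ln2-\ln(1-4\kappa))$, and $-\ln(1-4\kappa)\leq6\kappa$ because $\kappa\leq1/12$.
    For $t\geq s_1$ we have
    \[
        v_y(t)\geq(1-\kappa)e^{-(t-s_1)/\tau}-\kappa\geq e^{-(t-s_1)/\tau}-2\kappa.
    \]
    This is at least $1/2+\kappa$ while $t-s_1\leq\tau(\ln2-\ln(1+6\kappa))$, which proves (ii).
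\end{proof}

\begin{claim}
    \label{claim:run}
    If the activities are accurate up to time $t^*+1$, then the values of the wires form a run of the circuit up to time $t^*$.
\end{claim}
\begin{proof}
    Suppose the tap $z[d]$ has value $b$ at a time $t\leq t^*$.
    The first relay of its chain has $f=b$ on $[t-d-\eta,\,t-d+\eta]$.
    We apply Claim~\ref{claim:relay}(ii) to the remaining $j=\lfloor d/(\tau\ln2)\rfloor$ relays.
    In total, the interval is shifted by $j\tau\ln2\in[d-\tau,d]$, and it loses $6j\tau\kappa\leq9D\kappa\leq\eta/4$ at each end.
    In particular, its length never drops below $\ell$.
    As $\tau\leq\eta/6$, the last relay has $f=b$ on $[t-3\ell,\,t]$, and so it has value $b$ on $[t-2\ell,\,t]$.

    Suppose a term is $1$ or $0$ at time $t$.
    On $[t-2\ell,\,t]$, the drive of its neuron is then at least $1/2-2m\kappa\geq\kappa$ or at most $-1/2+2m\kappa\leq-\kappa$, respectively.
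    So that neuron has the value of the term on $[t-\ell,\,t]$.
    If a rule is $1$ or $0$ at time $t$, the same bounds hold for the drive of its wire on $[t-\ell,\,t]$.
    So the wire has the value of the rule at time $t$.
\end{proof}

\paragraph*{Rate semantics}
Multiply all weights and thresholds by a number $G$ with $\sigma(G\kappa)\geq1-\kappa/2$ and $\sigma(-G\kappa)\leq\kappa/2$, and let $\eps=\kappa/2$.
We keep writing $h_y$ for the unscaled drive.
Let $f_y=\sigma(Gh_y)$ where $|h_y|<\kappa$, and give $f_y$ its prescribed value elsewhere.
Along an $\eps$-trajectory we have $|\tau\dot v_y+v_y-f_y|\leq\kappa$, so the activities are accurate.
A trajectory up to time $t$ can always be continued to time $t+1$.
By Claim~\ref{claim:run}, if $x(t)=b$ is forced then $|v_x(t)-b|\leq2\kappa\leq1/6$.
This proves Lemma~\ref{lem:circuit}(i).

\paragraph*{Poisson semantics}
Replace each non-input neuron $y$ by $K$ copies, and let $v_y$ now be the fraction of active copies.
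Divide the outgoing weights equally over the copies, so that each copy of $y$ has drive $h_y$.
Let $f_y$ be $1$ if $h_y\geq0$, and $0$ otherwise.
Then
\[
    Z_y(t)=Kv_y(t)-\frac K\tau\int_0^t\bigl(f_y(s)-v_y(s)\bigr)\,ds
\]
is a martingale whose jumps have size $\pm1$ and total rate at most $K/\tau$, and
\[
    v_y(t)-\frac1\tau\int_0^te^{-(t-s)/\tau}f_y(s)\,ds=\frac1K\int_0^te^{-(t-s)/\tau}\,dZ_y(s).
\]
For $|\lambda|\leq1$ we have $e^\lambda-1-\lambda\leq\lambda^2$, so $\exp(\lambda Z_y(t)-\lambda^2Kt/\tau)$ is a supermartingale.
Let $\rho=\kappa/6$, and apply the maximal inequality with $\lambda=\pm\rho/2$.
On a given interval $[i\tau,(i+1)\tau]$, the process $Z_y$ moves more than $\rho K$ away from its starting value with probability at most $2e^{-\rho^2K/4}$.
Up to time $T+1$ there are $O(T)$ pairs of a neuron $y$ and such an interval.
So for some $K=O(\log T)$, with probability at least $9/10$, no such movement occurs.

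In that event, integration by parts shows that the part of such an interval that ends at time $s\leq t$ contributes at most $2\rho\,e^{-(t-s)/\tau}$, in absolute value, to the right-hand side above.
The total is at most $2\rho\,(1+1/(1-e^{-1}))\leq\kappa$.
So the activities are accurate up to time $T+1$.

Finally, we designate one copy of each output wire $x$ as the output neuron.
If $x(t)=b$ is forced and $t\leq T$, then with probability at least $9/10$, a fraction of at least $1-2\kappa\geq5/6$ of the copies are in state $b$.
By symmetry, the designated copy is in state $b$ with probability at least $3/4$.
The cost is $O(K)=O(\log T)$, which proves Lemma~\ref{lem:circuit}(ii).

\end{document}
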